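# Asymptotically Tight Approximation Bounds for Placing Regenerators to Satisfy Multiple Sets of Requests

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal in an optical network must be regenerated at least once every $d$ hops. Mertzios, Sau, Shalom, and Zaks studied the problem of installing as few regenerators as possible so that each of $p$ given sets of lightpaths can be served. They showed that for fixed $d,p\ge2$ the problem has no PTAS unless P = NP, even in networks of maximum degree 3, and they gave an approximation ratio of about $\ln(dp)$. We close this gap asymptotically. Let $\rho=d(1-p^{-1/d})$. We give a deterministic polynomial-time algorithm with ratio $\rho+\ln(\rho+2)+2$, and we prove that for fixed $d$ and $p$ no ratio below $\rho-O(\sqrt\rho)$ is achievable unless P = NP. In networks of maximum degree 3, again assuming P ≠ NP, the best ratio is $\Theta(\min\{d,\ln p\})$ for all $d,p\ge2$, and it is $(1+o(1))\ln p$ when both $p$ and $d/\ln p$ tend to infinity. All the hard instances use lightpaths of length $d+1$.**

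***Index Terms*—Optical networks, regenerators, approximation algorithms, hardness of approximation, 2-to-1 games.**

## I. Introduction

### A. Background

Noise accumulates along an optical connection, so its signal has to be restored periodically by a regenerator. A regenerator handles one connection at a time. If the network is built for several alternative traffic patterns, however, connections from different patterns can share it. Choosing where they should share is the problem introduced by Mertzios, Sau, Shalom, and Zaks [1]. It extends the model of Flammini *et al.* [2], in which only the nodes hosting regenerators are counted.

Let $d$ be the reach of the signal and $p$ the number of patterns. The main theorem of [1] rules out a PTAS for all fixed $d,p\ge2$ unless P = NP, even with maximum degree 3 and lightpaths of length at most $2d$. The accompanying algorithm has ratio $\min\{p,H_{dp}-1/2\}$, where $H_n$ is the $n$-th harmonic number, and it runs in polynomial time for fixed $p$. Logarithmic hardness is inherited from [2] when the parameters are part of the input. For fixed parameters, [1] asks for an explicit lower bound and for an algorithm that matches it. We are not aware of a later improvement of either bound.

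The closest related work concerns vertex cover in hypergraphs with edges of size $k$ and maximum degree $\Delta$. Saket and Sviridenko [3], improving on Krivelevich [4], obtained the ratio $(k-1)(1-\Delta^{-1/(k-1)})+1$. For $k=\Theta(\log\Delta)$ they gave an essentially matching integrality gap, and a hardness factor of $\Omega(\log\Delta/(\log\log\Delta)^2)$. Trevisan [5] proved hardness $\ln\Delta-O(\ln\ln\Delta)$ when $k$ is unrestricted. When $\Delta$ may be an arbitrarily large constant, Dinur *et al.* [6] proved hardness $k-1-\varepsilon$, and Karthik and Minzer [7] recently reached $k-\varepsilon$ for $k\ge4$.

Such lower bounds transfer to regenerators (see Lemma 3), but they are tight only when one parameter is much larger than the other. The upper bounds do not transfer directly, since the lightpaths of one pattern compete for the regenerators at a node.

### B. Definitions

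We use the model of [1]. A *lightpath* is a simple path in an undirected graph $G=(V,E)$, and its *length* is its number of edges. We write $\mathrm{reg}(v,\ell)=1$ if lightpath $\ell$ uses a regenerator at $v$, and $\mathrm{reg}(v,\ell)=0$ otherwise. A lightpath is *$d$-satisfied* if it uses a regenerator among every $d$ consecutive internal vertices.

> **$(d,p)$-TOTAL REGENERATORS ($(d,p)$-TR)**
>
> **Input:** A graph $G=(V,E)$ and sets of lightpaths $L_1,\dots,L_p$, some of which may be empty.
>
> **Output:** An assignment $\mathrm{reg}$ under which all the lightpaths are $d$-satisfied.
>
> **Objective:** Minimize $\sum_{v\in V}\max_{1\le i\le p}\sum_{\ell\in L_i}\mathrm{reg}(v,\ell)$.

Throughout the article,
$$\rho=\rho(d,p)=d\,(1-p^{-1/d}).$$
This quantity is close to $d$ when $d\ll\ln p$, and close to $\ln p$ when $d\gg\ln p$.

### C. Our contribution

We show that, unless P = NP, the approximation threshold of $(d,p)$-TR is $\rho$ up to lower-order terms.

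In Section III we prove that, for fixed $d$ and $p$, no ratio below $\rho-O(\rho/\sqrt d+\ln(\rho+2))$ is achievable unless P = NP (Theorem 1). The error term is $O(\sqrt\rho)$, however $d$ compares with $p$.

In Section IV we turn to networks of maximum degree 3, the setting of the main theorem of [1]. For every $\varepsilon>0$ we prove NP-hardness of the ratio $(1-\varepsilon)\ln p$, provided that $p$ and $d/\ln p$ exceed a constant depending on $\varepsilon$ (Theorem 2). This gives the lower bound $\Omega(\min\{d,\ln p\})$ for all $d$ and $p$. The bounds of Sections III and IV are informative only once $d$ and $p$ exceed an absolute constant. Below it, they do not supersede the theorem of [1].

In Section V we give an algorithm with ratio $\rho+\ln(\rho+2)+2$ (Theorem 3). In particular, the term $\ln d$ in the ratio of [1] is unnecessary. With a suitable parameter, the algorithm strictly improves on [1] for every $d\ge2$ and $p\ge3$. Section VI treats an unbounded number of patterns, and Section VII lists open questions. Section II collects the results that we use without proof.

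## II. Preliminaries

We write $[n]=\{1,\dots,n\}$. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise. For real $a,x,y\ge1$, elementary calculus gives
$$(1-1/e)\min\{a,\ln x\}\le\rho(a,x)\le\min\{a,\ln x\},\tag{1}$$
$$\rho(a,x)\ge\ln x-\frac{\ln^2x}{2a},\qquad \rho(a,xy)\le\rho(a,x)+\ln y.\tag{2}$$

**Graphs and hypergraphs.** A graph is *subcubic* if its maximum degree is at most 3. Hypergraphs may have repeated edges, and degrees count repetitions. We denote by $\tau$ the minimum size of a vertex cover, that is, of a set meeting all the edges. The *density* of a subset is its size divided by the size of the ground set.

*Fact 1* [8]: For all $D\ge3$ and $m$ there is a $D$-regular graph of girth greater than $m$.

*Fact 2* [9]: A graph with $M$ edges, minimum degree at least 2, and average degree $\bar D$ has at least $2M(\bar D-1)^{m-2}$ non-backtracking walks with $m\ge2$ vertices.

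*Fact 3* [10], [11]: For fixed $R\ge3$ and any $n$, one can construct in time polynomial in $n$ an $R$-regular bipartite multigraph with $n$ vertices on each side whose nontrivial eigenvalues are at most $2\sqrt{R-1}$ in absolute value.

In such a graph, take any subset of the right side. Its density among the $R$ neighbors of a random left vertex has variance at most $1/R$. Hence this density differs from the true density by more than $\gamma$ for at most a $1/(R\gamma^2)$ fraction of the left vertices.

**Complexity.** A *2-to-1 game* consists of a bipartite multigraph with sides $U$ and $W$, a label set $\Sigma$ of size $2n$, and a two-to-one map $\pi_e:\Sigma\to[n]$ for each edge $e$. A labeling $\sigma$ gives labels in $\Sigma$ to $U$ and labels in $[n]$ to $W$. It satisfies $e=(u,w)$ if $\pi_e(\sigma(u))=\sigma(w)$. The *value* of the game is the largest fraction of edges satisfied by a labeling. We use the 2-to-1 Games Theorem, in the biregular form stated in [7, Theorem 2.1].

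*Fact 4* [12]: For every $\delta>0$ it is NP-hard to distinguish biregular 2-to-1 games of value at least $1-\delta$ from those of value at most $\delta$, with $|\Sigma|$ bounded in terms of $\delta$.

**Functions on the cube.** A random string is *$\lambda$-biased* if its bits are independent and equal 1 with probability $\lambda$. Norms of functions on $\{0,1\}^\Sigma$ refer to this distribution. For $A\subseteq\Sigma$, the operator $E_A$ averages over the bits in $A$, and $\mathrm{Inf}_a(g)=\|g-E_{\{a\}}g\|_2^2$. The operator $T_\theta$ averages over the noise that resamples each bit independently with probability $1-\theta$. These operators commute, $T_\theta^2=T_{\theta^2}$, and $T_\theta$ does not increase influences.

*Fact 5* [13, Chapters 8 and 10]: We have $\|g-E_Ag\|_2^2\le\sum_{a\in A}\mathrm{Inf}_a(g)$. If $0\le g\le1$ and $0<\theta<1$, then $\sum_a\mathrm{Inf}_a(T_\theta g)\le1/(1-\theta^2)$. For all $\lambda,\theta\in(0,1)$ there is $\xi\in(0,1/2]$, independent of $\Sigma$, such that $\|T_\theta g\|_{2+2\xi}\le\|g\|_2$ for all $g$.

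## III. Hardness results for general graphs

We first build hard hypergraphs in which, in the negative case, a set of density $\beta$ contains at least about a $\beta^k$ fraction of the edges. We then reduce their degree to roughly $\beta^{-k}$, and finally turn their edges into lightpaths.

Several ingredients come from earlier work. We use biased long codes as in [6], and, like [7], we start from 2-to-1 games and place several vertices of an edge in each of the long codes involved. The role of pairwise independence comes from Austrin and Mossel [14], and the coordinate-by-coordinate replacement from the invariance principle [15]. The additional ingredient is the pair of distributions in Lemma 2, which gives the exponent $k$.

We begin with the smoothing construction of Khot [16].

**Lemma 1:** In Fact 4, with regularity required only of $W$, we may assume the following. For every $u\in U$ and distinct $a,a'\in\Sigma$, at most a $\delta$ fraction of the edges $e$ at $u$ satisfy $\pi_e(a)=\pi_e(a')$.

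*Proof:* Let $T=\lceil1/\delta\rceil$. Create one edge for each tuple $(i,e_1,\dots,e_T)$, where $i\in[T]$ and the $e_j=(u_j,w_j)$ are old edges. It joins $(u_1,\dots,u_T)$ to $(i,w_i,(e_j)_{j\ne i})$. Left labels lie in $\Sigma^T$. The new map applies $\pi_{e_i}$ to coordinate $i$ and keeps the other coordinates. It is two-to-one, and the right side is regular.

Labeling coordinatewise shows that the value does not decrease. Fixing $i$ and $(e_j)_{j\ne i}$ turns a new labeling into an old one, so the value does not increase. Finally, two labels that differ in coordinate $j$ can have the same image only if $i=j$, and $i$ is uniform given the left endpoint. ∎

For the rest of this section, $r\ge20$ is an integer, $k=r^2$, and $\lambda$ is a rational number with
$$(1+10/r)/k\le\lambda\le2/k.\tag{3}$$
A *block* is a 0/1 matrix with $r$ rows and two columns.

**Lemma 2:** There are distributions $\mu$ and $\nu$ on sequences of $r$ blocks, with rational probabilities, such that:

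(a) under $\mu$, some block always has two nonzero columns;

(b) under both distributions, each of the $k$ rows is $\lambda$-biased;

(c) any two rows have the same joint distribution under $\mu$ and $\nu$;

(d) each column of each block has the same distribution under $\mu$ and $\nu$;

(e) under $\nu$, the blocks are independent and identically distributed, and the distribution of a block is a mixture of distributions with i.i.d. rows.

*Proof:* Let $t=1/(r(r-1)^2)$. By (3) and $r\ge20$,
$$\lambda(1-\lambda)^{2r-1}\ge\frac{(1+10/r)(1-4/r)}{r^2}\ge(r+1)t.\tag{4}$$
Let $\omega_1$ be uniform on the rows $10$ and $01$. Define $\omega$ so that $(1-4t)\omega+4t\omega_1$ is the $\lambda$-biased distribution on rows. By (4), $\omega$ is a probability distribution. Put
$$\Gamma'=(1-4t)\,\omega^{\otimes r}+4t\,\omega_1^{\otimes r}.$$

For $A,B\subseteq[r]$, let $\langle A,B\rangle$ be the unit mass on the block whose columns have supports $A$ and $B$. Define the signed measures
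$$Q(A,B)=\langle A,B\rangle-\langle A,\emptyset\rangle-\langle\emptyset,B\rangle+\langle\emptyset,\emptyset\rangle,$$
$$\Gamma=\Gamma'+t\sum_{i\ne j}Q(\{i\},\{j\})-\frac{4t}{2^r}\sum_{A\subseteq[r]}Q(A,[r]\setminus A),$$
where the first sum is over ordered pairs.

The marginal of $Q(A,B)$ on either column is zero. Its marginal on a set $P$ of rows is $Q(A\cap P,B\cap P)$, which is zero if one of the arguments is empty. So on two rows $i,j$, each of the two sums, with its coefficient, has marginal $t\,Q(\{i\},\{j\})+t\,Q(\{j\},\{i\})$, and they cancel. Thus $\Gamma$ and $\Gamma'$ agree on each column and on each pair of rows.

We next check that $\Gamma$ is nonnegative. There are three kinds of negative terms.

- The terms $-4t2^{-r}\langle A,[r]\setminus A\rangle$ are canceled by $4t\,\omega_1^{\otimes r}$.
- Each block with a single 1 loses $(r-1)t$. From $(1-4t)\omega^{\otimes r}$ it receives at least $(\lambda(1-\lambda)-2t)(1-\lambda)^{2r-2}$, which is at least $(r-1)t$ by (4).
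- The zero block loses $4t$. From $(1-4t)\omega^{\otimes r}$ it receives at least $(1-\lambda)^{2r}\ge4t$.

This accounting does not use the positive terms $t\langle\{i\},\{j\}\rangle$, whose total mass is $\kappa=1/(r-1)$. Therefore $\Gamma=\kappa\Gamma_1+(1-\kappa)\Gamma_0$ for probability distributions $\Gamma_0$ and $\Gamma_1$, where a block drawn from $\Gamma_1$ always has two nonzero columns.

Let $c\in\{0,1\}^r$ be the all-ones vector with probability $\kappa^2$, and each unit vector with probability $\kappa-\kappa^2$. These probabilities sum to 1. The bits of $c$ are pairwise independent and have mean $\kappa$. To sample from $\mu$, draw $c$ and then draw block $i$ from $\Gamma_{c_i}$, independently for each $i$. The blocks are then pairwise independent with distribution $\Gamma$, and (a) holds. Taking $\nu=\Gamma'^{\otimes r}$ gives (b)–(e). ∎

Consider a list of $k$-tuples of elements of $U\times\{0,1\}^\Sigma$. We call it *balanced* if, for a uniformly random entry $(u,x)$, the string $x$ is $\lambda$-biased and independent of $u$. We write $\mathbb Ef$ for the average of a function $f$ over all entries. For $\sigma:U\to\Sigma$, let
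$$S_\sigma=\{(u,x):x_{\sigma(u)}=1\}.$$
In a balanced list, exactly a $\lambda$ fraction of the entries lie in $S_\sigma$.

**Proposition 1:** Fix $r$, $\lambda$, and $\eta\in(0,1)$. Given a balanced list with $|\Sigma|$ bounded by a constant, it is NP-hard to distinguish between the following cases.

- *Yes:* For some $\sigma$, at most an $\eta$ fraction of the tuples have no entry in $S_\sigma$.
- *No:* For every $f:U\times\{0,1\}^\Sigma\to[0,1]$, the average of $f(v_1)\cdots f(v_k)$ over the tuples $(v_1,\dots,v_k)$ is at least $(\mathbb Ef)^k-\eta$.

*Proof:* Choose a rational $\zeta\in(0,\eta/2]$, let $\theta=\sqrt{1-\zeta}$, and take $\xi$ from Fact 5. Then choose positive $s$, $s'$, and $\delta$, in this order, so that
$$\frac{2^{k+1}rs^\xi}{\zeta}\le\frac\eta4,\qquad\frac{4kr\sqrt{s'}}{\zeta s}\le\frac\eta4,\qquad r\delta+\frac{r^2\delta}{(\zeta s')^2}\le\frac\eta2.\tag{5}$$
Given a game from Lemma 1, generate a tuple as follows.

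1. Pick $w\in W$ uniformly, and pick $r$ independent uniform edges $e_i=(u_i,w)$ at $w$.
2. For each $b\in[n]$ independently, draw $r$ blocks from $\mu$. For $i,j\in[r]$, row $j$ of block $i$ gives the bits of a string $x_{ij}\in\{0,1\}^\Sigma$ at the two labels of $\pi_{e_i}^{-1}(b)$, taken in a fixed order.
3. Resample each bit of each string independently with probability $\zeta$. Output the $k$ pairs $(u_i,x_{ij})$.

All the probabilities have a common denominator of polynomial size, so this distribution can be written as a list. The list is balanced by Lemma 2(b).

*Completeness.* Suppose that $\sigma$ satisfies a $1-\delta$ fraction of the edges. With probability at least $1-r\delta$ it satisfies $e_1,\dots,e_r$. In that event, Lemma 2(a) for $b=\sigma(w)$ gives a string $x_{ij}$ with a 1 at $\sigma(u_i)$. This bit survives Step 3 with probability at least $1-\zeta$. So the tuple misses $S_\sigma$ with probability at most $r\delta+\zeta\le\eta$.

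*Soundness.* Suppose that the value is at most $\delta$, and fix $f$. Put
$$h_u=T_\theta f(u,\cdot),\qquad g_u=T_\theta h_u,\qquad I_u(a)=\mathrm{Inf}_a(h_u).$$
The average to be bounded is the expectation of $\prod_{i,j}g_{u_i}(x_{ij})$, with the strings taken before Step 3.

Suppose first that Step 2 uses $\nu$ instead of $\mu$. Fix the edges and condition on the mixture components in Lemma 2(e). Then $x_{i1},\dots,x_{ir}$ are i.i.d., so Jensen's inequality bounds the expected product over $j$ from below by $(\mathbb E_xg_{u_i}(x))^r$. Given $w$, different values of $i$ are independent. The whole expectation is therefore at least
$$\mathbb E_w\Big[\Big(\mathbb E_{(u,w)}\big[(\mathbb E_xg_u(x))^r\big]\Big)^r\Big]\ge(\mathbb Ef)^k,$$
where the inner edge $(u,w)$ is uniform at $w$. It remains to show that passing from $\nu$ to $\mu$ changes the expectation by at most $\eta$.

Given $e_1,\dots,e_r$, a *slot* of $b$ is a pair $(i,a)$ with $\pi_{e_i}(a)=b$. The slots of $b$ correspond to the $2r$ columns drawn for $b$. A slot is *heavy* if $I_{u_i}(a)\ge s'$. The choice of edges is *good* if no $b$ has two heavy slots.

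The lists $\Lambda_u=\{a:I_u(a)\ge s'\}$ have size at most $N=1/(\zeta s')$ by Fact 5. By Lemma 1, for each $i$ the map $\pi_{e_i}$ identifies two labels of $\Lambda_{u_i}$ with probability at most $N^2\delta$.

For $i\ne i'$, the sets $\pi_{e_i}(\Lambda_{u_i})$ and $\pi_{e_{i'}}(\Lambda_{u_{i'}})$ also intersect with probability at most $N^2\delta$. Indeed, label each $u$ by a random element of $\Lambda_u$. Label each $w$ by choosing a random edge $e=(u',w)$ and applying $\pi_e$ to a fresh random element of $\Lambda_{u'}$. Use an arbitrary label when a list is empty. The expected fraction of satisfied edges is at least $N^{-2}$ times the probability of an intersection.

Hence the choice of edges is good except with probability $r^2N^2\delta\le\eta/2$.

Fix a good choice. Let $I(b)$ be the sum of $I_{u_i}(a)$ over the slots of $b$, so that $\sum_bI(b)\le r/\zeta$. We replace $\nu$ by $\mu$ for one $b$ at a time. Every string remains $\lambda$-biased throughout. We bound the change caused by $b$ in two ways.

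*First bound.* Let $A_i=\pi_{e_i}^{-1}(b)$, and write $g_{u_i}=E_{A_i}g_{u_i}+\tilde g_i$. Both summands are bounded by 1 in absolute value, and the first does not depend on the blocks drawn for $b$. By Fact 5,
$$\|\tilde g_i\|_3^3\le\|\tilde g_i\|_{2+2\xi}^{2+2\xi}\le\|h_{u_i}-E_{A_i}h_{u_i}\|_2^{2+2\xi}\le I(b)^{1+\xi}.$$
Expand the product into $2^k$ terms. A term with at most two factors of the form $\tilde g_i(x_{ij})$ keeps its expectation, by Lemma 2(c). By Hölder's inequality, any other term has expectation at most $I(b)^{1+\xi}$ in absolute value, both before and after the replacement. So the change is at most $2^{k+1}I(b)^{1+\xi}$.

*Second bound.* For each $i$, average $g_{u_i}$ over the labels $a\in A_i$ for which $(i,a)$ is not heavy. By Fact 5, each of the $k$ factors changes by at most $2\sqrt{s'}$ in $L^1$. The new product depends on the blocks drawn for $b$ through at most one column. By Lemma 2(d), its expectation is unaffected by the replacement. So the change is at most $4k\sqrt{s'}$.

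Use the first bound when $I(b)\le s$, and the second for the at most $r/(\zeta s)$ remaining values of $b$. By (5), the total change is at most $\eta/2$. Choices that are not good contribute at most another $\eta/2$. ∎

Degree reduction by random sampling is standard (see [5]). We need a deterministic version that preserves the exponent $k$.

**Proposition 2:** There is an absolute constant $C$ with the following property. Fix $r$, $\lambda$, $\eta>0$, and $0<\gamma\le\beta<1$, and let $\Delta=(k/\gamma)^C\beta^{-k}$. Consider a hypergraph on a set $Y$, with edges of size at most $k$ and degrees at most $\Delta$, together with a map $\psi:Y\to U\times\{0,1\}^\Sigma$. Here $|\Sigma|$ is bounded by a constant and, for uniform $y\in Y$, the second component of $\psi(y)$ is $\lambda$-biased and independent of the first. It is NP-hard to distinguish between the following cases.

- *Yes:* For some $\sigma$, the set $\psi^{-1}(S_\sigma)$ meets all but at most $\eta|Y|$ edges.
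- *No:* Every subset of $Y$ of density at least $\beta+\gamma$ contains an edge.

*Proof:* Take a list of $M$ tuples from Proposition 1, with error $\eta'=\min\{\eta/\Delta,\beta^k/2\}$. Let $Y=[M]\times[k]$ be the set of positions in the list, and let $\psi(y)$ be the entry at position $y$. Put
$$J=\lceil\log_2(4\beta^{-k})\rceil,\qquad R_i=\lceil2kJ/\gamma^2\rceil\,2^{J-i}\quad(i\in[J]).$$

For each $i$ and each nonempty fiber $\psi^{-1}(v)$, take the $R_i$-regular graph of Fact 3 between two copies of the fiber. Denote the neighbors of a left vertex $y$ by $n_i(y,a)$, for $a\in[R_i]$.

For each $i$, also fix a list $F_i$ of elements of $[R_i]^k$ with two properties.

- It meets every product set $B_1\times\dots\times B_k$ of density at least $2^{-i}$.
- Each symbol occurs in each coordinate at most $6k2^i+\log_2(4kR_i)$ times.

A list of $kR_i2^i$ independent uniform elements has both properties with positive probability. The first fails with probability at most $2^{kR_i}e^{-kR_i}<1/2$. The second fails with probability at most $1/4$, because a binomial variable is at least $z$ with probability at most $2^{-z}$ whenever $z$ is at least six times its mean. The lists $F_i$ have constant size and do not depend on the input.

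For every $l\in[M]$, $i\in[J]$, and $(a_1,\dots,a_k)\in F_i$, create the edge
$$\{n_i((l,j),a_j):j\in[k]\}.$$
Each vertex equals $n_i(y,a)$ for exactly $R_i$ pairs $(y,a)$. So its degree is at most $\sum_iR_i\,(6k2^i+\log_2(4kR_i))$. Since $J=O(k/\gamma)$ and $2^J\le8\beta^{-k}$, this is at most $\Delta$ for a suitable absolute constant $C$.

*Completeness.* Every tuple creates the same number of edges, and $\psi$ maps each of these edges onto the set of entries of the tuple. There are at most $\Delta|Y|$ edges, so $\psi^{-1}(S_\sigma)$ misses at most $\eta'\Delta|Y|\le\eta|Y|$ of them.

*Soundness.* Let $A\subseteq Y$ have density at least $\beta+\gamma$. Let $f(v)$ be the density of $A$ in $\psi^{-1}(v)$ minus $\gamma$, or 0 if this number is negative or the fiber is empty. Then $\mathbb Ef\ge\beta$. The product $\Pi$ of $f$ over a random tuple therefore has expectation at least $\beta^k/2\ge2\cdot2^{-J}$. Since
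$$\Pi\le2^{-J}+\sum_{i=1}^J2^{-i}\,\mathbf 1[\Pi\ge2^{-i}],$$
there is an $i$ such that at least a $2^{i-J}/J$ fraction of the tuples have $\Pi\ge2^{-i}$.

For this $i$, let $B_y=\{a:n_i(y,a)\in A\}$. By the consequence of Fact 3 noted in Section II, $B_y$ has density at least $f(\psi(y))$ for all but a $1/(R_i\gamma^2)$ fraction of the positions. The exceptional positions occur in at most a $k/(R_i\gamma^2)\le2^{i-J}/(2J)$ fraction of the tuples. Hence some tuple $l$ has $\Pi\ge2^{-i}$ and no exceptional position. The list $F_i$ meets $B_{(l,1)}\times\dots\times B_{(l,k)}$, which gives an edge inside $A$. ∎

The next lemma converts hypergraphs into networks. Part (b) is stated in the generality needed in Section IV.

**Lemma 3:** Fix $d$ and $p$. Let $\mathcal F$ be a hypergraph on $X$ with nonempty edges of size at most $n$ and degrees at most $p/n$.

(a) If $d\ge n$, one can construct in polynomial time an instance of $(d,p)$-TR with optimum $\tau(\mathcal F)$ in which every lightpath has length $d+1$.

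(b) Suppose that we are also given a graph $K$ on $X$ of maximum degree at most $D$, where $D\ge1$, and a partition of each edge of $\mathcal F$ into at most $k$ paths of $K$. If
$$d\ge n(2\log_2D+7)+2k(\log_2p+3),\tag{6}$$
then the network in (a) can be made subcubic.

*Proof:* Each edge of $\mathcal F$ meets at most $p-1$ others. So we can greedily color the edges with $p$ colors in such a way that edges of the same color are disjoint. We create one lightpath $\ell_F$ for each edge $F$, and its color determines its set $L_i$.

For (a), order the elements of $F$ and make consecutive elements adjacent in the network. Extend this path at both ends with new vertices, private to $F$, until it has exactly $d$ internal vertices, including all the elements of $F$.

For (b), attach to each $x\in X$ two binary trees $T_x^-$ and $T_x^+$, whose roots are adjacent to $x$. In each tree, the two children of the root are the roots of complete binary trees of depths $\lceil\log_2D\rceil$ and $\lceil\log_2p\rceil$. We call their leaves *near* and *far*, respectively. For each ordered pair $(x,x')$ adjacent in $K$, join an unused near leaf of $T_x^+$ to an unused near leaf of $T_{x'}^-$. Reserve a different far leaf in each of $T_x^-$ and $T_x^+$ for every $F$ containing $x$.

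Order the elements of $F$ by concatenating its paths. The lightpath $\ell_F$ visits them in this order, reaching each $x$ from a leaf of $T_x^-$ and leaving it toward a leaf of $T_x^+$. Within a path of $K$ it uses the edges between near leaves. At the two ends of such a path it uses the reserved far leaves, and consecutive paths are linked by a new edge between these leaves. The result is a simple path whose number of vertices is at most the right-hand side of (6). Extend it with private vertices as in (a). The network is subcubic.

In both constructions, $\ell_F$ is $d$-satisfied exactly when it uses a regenerator at an internal vertex. Given a vertex cover of $\mathcal F$, place one regenerator at each of its elements. This is feasible, because lightpaths of the same color are vertex-disjoint.

Conversely, take the vertices hosting regenerators in a feasible solution. Move each vertex of $T_x^\pm$ to $x$, and each vertex private to $F$ to some element of $F$. This yields a vertex cover whose size is at most the cost of the solution. ∎

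We can now prove the main result of this section.

**Theorem 1:** There is an absolute constant $c$ such that, for all fixed $d,p\ge2$, unless P = NP, no polynomial-time algorithm for $(d,p)$-TR has ratio below
$$\rho-c\left(\frac{\rho}{\sqrt d}+\ln(\rho+2)\right),$$
even if all the lightpaths have length $d+1$. If $d\ge c\ln^3p$, this holds even in subcubic networks.

*Proof:* By increasing $c$ we may assume that $\rho$ exceeds any given absolute constant. By (1), so do $d$ and $\ln p$. Put $d'=\min\{d,\ln^2p\}$, $r=\lfloor\sqrt{d'}\rfloor$, and $k=r^2$. Then $r\ge20$ and $k^{2C+1}<p$. Apply Proposition 2 with
$$\lambda=\frac{1+10/r}{k},\quad\eta=\frac1{rk},\quad\gamma=\frac1k,\quad\beta=\max\left\{\frac1k,\Big(\frac{k^{2C+1}}p\Big)^{1/k}\right\}.$$
We have $k\Delta=k^{2C+1}\beta^{-k}\le p$ and $k\le d$, so Lemma 3(a) applies with $n=k$. If $d\ge c\ln^3p$ and $c$ is large, Lemma 3(b) applies as well, with $K$ edgeless and $D=1$.

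In the Yes case, adding one vertex of each missed edge to $\psi^{-1}(S_\sigma)$ gives $\tau\le(1+11/r)|Y|/k$. In the No case, $\tau>(1-\beta-1/k)|Y|$. It is therefore NP-hard to achieve the ratio
$$\frac{k(1-\beta)-1}{1+11/r}.\tag{7}$$

By (2), $k(1-\beta)\ge\rho(k,p)-(2C+1)\ln k$. By (1) and (2), $\rho(d',p)\ge\rho-1/2$. Since $d'-2\sqrt{d'}\le k\le d'$,
$$\rho(k,p)\ge\frac{k}{d'}\,\rho(d',p)\ge(1-2/r)(\rho-1/2).$$
Thus (7) is at least $\rho-O(\rho/r+\ln k)$. Finally, (1) gives $\rho/r=O(\rho/\sqrt d+1)$ and $\ln k\le2\ln\min\{d,\ln p\}=O(\ln\rho)$. ∎

## IV. Hardness results for subcubic graphs

In the subcubic instances of Theorem 1, a lightpath spends about $\log p$ hops in trees for each hypergraph vertex that it visits. To avoid this loss, we keep $k$ constant and replace each hypergraph vertex by a long path in a graph of constant degree. These paths overlap heavily. The next lemma shows that it is nevertheless expensive to hit almost all of them.

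For $m\ge2$, an *$m$-path* is a path with $m$ vertices together with an orientation.

**Lemma 4:** Let $D\ge8$, and let $H$ be a $D$-regular graph of girth greater than $m$. Every vertex set $Z$ of density at most $1/D$ is avoided by at least a $\frac12e^{-m/(D-3)}$ fraction of the $m$-paths of $H$.

*Proof:* Let $N=|V(H)|$. By the girth assumption, the $m$-paths are exactly the non-backtracking walks with $m$ vertices. There are $ND(D-1)^{m-2}$ of them.

The graph $H-Z$ has at least $DN/2-D|Z|$ edges, so its average degree is at least $D(D-2)/(D-1)$. Repeatedly delete vertices of degree at most 1. This does not decrease the average degree, and it leaves at least $DN/2-2N\ge DN/4$ edges. By Fact 2, the fraction of $m$-paths avoiding $Z$ is at least
$$\frac12\left(\frac{D^2-3D+1}{(D-1)^2}\right)^{m-2}.$$
The reciprocal of the base is $1+D/(D^2-3D+1)\le e^{1/(D-3)}$, and the claim follows. ∎

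**Theorem 2:** For every $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon$ such that, for all fixed $p\ge c_\varepsilon$ and $d\ge c_\varepsilon\ln p$, it is NP-hard to approximate $(d,p)$-TR within $(1-\varepsilon)\ln p$, even if the network is subcubic and all the lightpaths have length $d+1$.

*Proof:* Let $C$ be the constant of Proposition 2. Choose $D\ge8$ large in terms of $\varepsilon$, and let $r=D^2$ and $k=D^4$. We may assume that
$$\ln D+\frac{k+C}{D-3}\le\frac k{D-4}-1,\tag{8}$$
since $k/(D-4)-k/(D-3)\ge D^2$. For $p$ large in terms of $D$, set
$$m=\left\lfloor\frac{(D-4)\ln p}{k}\right\rfloor,\qquad\lambda_0=\frac{1+11/r}{km},\qquad\lambda=1-(1-\lambda_0)^m.$$
Since $m\lambda_0-(m\lambda_0)^2/2\le\lambda\le m\lambda_0$, condition (3) holds. Take a hypergraph and a map $\psi$ from Proposition 2, with
$$\beta=\gamma=\frac{e^{-m/(D-3)}}{4(D+1)},\qquad\eta=\frac1{rkmD^m}.$$
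By Fact 1, fix a $D$-regular graph $H$ of girth greater than $m$.

*Construction.* Let $K_0$ be a disjoint union of copies of $H$. Each copy is tagged with an element $u\in U$, and each of its vertices $z$ is tagged with a string $x^z\in\{0,1\}^\Sigma$. We choose the multiplicities of the tags so that, in a uniformly random copy:

- $u$ is distributed as the first component of $\psi(y)$ for uniform $y\in Y$;
- the strings $x^z$ are $\lambda_0$-biased, mutually independent, and independent of $u$.

Polynomially many copies suffice, since $H$, $|\Sigma|$, and $\lambda_0$ are constant.

For an $m$-path $P$ in a copy tagged $u$, let $\psi'(P)=(u,\bigvee_{z\in P}x^z)$, where $\bigvee$ is the bitwise OR. By the choice of $\lambda$, the value $\psi'(P)$ for a uniform $m$-path is distributed as $\psi(y)$ for a uniform $y$.

Taking disjoint copies of the hypergraph preserves both cases of Proposition 2. So, after taking disjoint copies of the hypergraph and of $K_0$, we may assume that $Y=\{y_0,\dots,y_{N-1}\}$ and that $K_0$ has exactly $N$ $m$-paths. There is then a bijection $\phi$ from $Y$ to the $m$-paths with $\psi'\circ\phi=\psi$.

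We also need the paths assigned to one edge to be disjoint. For this, take $N$ copies of the hypergraph and $N$ copies of $K_0$, both indexed modulo $N$. Assign to vertex $y_j$ of copy $i$ the path $\phi(y_j)$ in copy $i+j$ of $K_0$. Let $K$ be the union of the copies of $K_0$, and let $X=V(K)$. The assignment is a bijection onto the $m$-paths of $K$, and it sends distinct vertices of an edge to disjoint paths. Replacing every edge by the union of its paths gives a hypergraph $\mathcal F$ on $X$.

*Parameters.* The edges of $\mathcal F$ have size at most $n=km$. Each vertex of $K$ lies on at most $mD^m$ $m$-paths, so $\mathcal F$ has degrees at most $mD^m\Delta$. By (8), for large $p$,
$$\ln(n\cdot mD^m\Delta)=m\left(\ln D+\frac{k+C}{D-3}\right)+O_D(\ln m)\le\frac{mk}{D-4}\le\ln p.$$
Also $n\le D\ln p$, so (6) holds when $d\ge c_\varepsilon\ln p$ and $c_\varepsilon$ is large. Lemma 3(b) now gives a subcubic instance with optimum $\tau(\mathcal F)$.

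*Completeness.* Let $Z$ consist of the vertices $z$ such that $x^z_{\sigma(u)}=1$, where $u$ is the tag of the copy of $H$ containing $z$. This set has density $\lambda_0$, and an $m$-path $P$ meets it exactly when $\psi'(P)\in S_\sigma$. There are at most $D^m|X|$ $m$-paths, so $Z$ misses at most $\eta D^m|X|$ edges of $\mathcal F$. Hence
$$\tau(\mathcal F)\le\frac{1+12/r}{km}\,|X|.$$

*Soundness.* Let $Z\subseteq X$ have density at most $1/(D+1)$. By Markov's inequality, $Z$ has density at most $1/D$ in at least a $1/(D+1)$ fraction of the copies of $H$. By Lemma 4, the $m$-paths avoiding $Z$ have density at least $2\beta=\beta+\gamma$. The corresponding hypergraph vertices contain an edge, so $Z$ is not a vertex cover of $\mathcal F$. Hence $\tau(\mathcal F)>|X|/(D+1)$.

The ratio between the two bounds is
$$\frac{km}{(D+1)(1+12/r)}\ge\frac{(D-4)\ln p-k}{(D+1)(1+12/D^2)}.$$
This is at least $(1-\varepsilon)\ln p$ if first $D$ and then $p$ are large enough. ∎

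## V. Approximation algorithms for general graphs

We use randomized rounding followed by a repair step, a method familiar from covering problems [3], [4], [17]. Two points are specific to regenerators. The rounding at a vertex must respect all $p$ patterns simultaneously. Moreover, repairs are charged to whole runs of vertices without a regenerator, rather than to individual violated constraints. The second point is what removes the term $\ln d$.

**Proposition 3:** Let $\alpha\in[1,d]$ be rational, and let $q=(1-\alpha/d)^d$. There is a deterministic algorithm for $(d,p)$-TR with ratio
$$R(\alpha)=\alpha\left(1+\frac{pq}{1-q}\right).$$
Its running time is polynomial in the size of the instance and of $\alpha$, even if $d$ and $p$ are part of the input.

*Proof:* Discard the lightpaths with fewer than $d$ internal vertices. A *window* is a set of $d$ consecutive internal vertices of a lightpath. Solve the following linear program, with nonnegative variables $y_v$, and $x_{v,\ell}$ for $v$ internal to $\ell$:
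$$\begin{aligned}\text{minimize }\ &\textstyle\sum_vy_v\\ \text{subject to }\ &\textstyle\sum_{v\in B}x_{v,\ell}\ge1&&\text{for every window }B\text{ of every }\ell,\\ &\textstyle\sum_{\ell\in L_i}x_{v,\ell}\le y_v&&\text{for all }v\text{ and }i.\end{aligned}$$
Its value $\mathrm{LP}$ is at most the optimum. With $x(\ell)=\sum_vx_{v,\ell}$, we have $\sum_\ell x(\ell)\le p\cdot\mathrm{LP}$.

**Algorithm 1**

1. For each $v$ and $i$, give the lightpaths $\ell\in L_i$ having $v$ as an internal vertex disjoint half-open subintervals of $[0,\alpha y_v)$, of lengths $\alpha x_{v,\ell}$.
2. For each $v$ independently, pick $\theta_v\in[0,1)$ uniformly. Install one regenerator at $v$ for each point of $\theta_v+\mathbb Z$ in $[0,\alpha y_v)$.
3. If the interval of $\ell$ at $v$ contains such a point, let $\ell$ use the corresponding regenerator, and say that $v$ is *marked* for $\ell$.
4. For each $\ell$ and each maximal run of unmarked internal vertices of $\ell$, install a new regenerator for $\ell$ at the $d$-th, $2d$-th, … vertex of the run.

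A regenerator from Step 2 serves at most one lightpath of each $L_i$, and Step 4 makes every lightpath $d$-satisfied. So the cost is at most the number of installed regenerators. Step 2 installs $\alpha\cdot\mathrm{LP}$ of them in expectation.

Fix $\ell$ with internal vertices $v_1,\dots,v_n$, and regard its first vertex $v_0$ as marked. The internal vertices are marked independently, with probabilities $\min\{1,\alpha x_{v,\ell}\}$. By the inequality of arithmetic and geometric means, a window is entirely unmarked with probability at most $q$.

The regenerators installed for $\ell$ in Step 4 correspond to the pairs $(a,j)$, with $j\ge1$ and $a+jd\le n$, such that $v_a$ is marked and $v_{a+1},\dots,v_{a+jd}$ are not. These unmarked vertices form $j$ disjoint windows. So the expected number of such pairs is at most
$$\sum_{a=0}^{n-d}\Pr[v_a\text{ is marked}]\sum_{j\ge1}q^j\le\big(1+\alpha(x(\ell)-1)\big)\frac q{1-q}\le\alpha\,x(\ell)\,\frac q{1-q}.$$
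Here we used that the last window carries weight at least 1, and that $\alpha\ge1$. Summing over $\ell$, the expected total is at most $R(\alpha)\cdot\mathrm{LP}$.

To derandomize, split $[0,1)$ at each $v$ into polynomially many intervals on which the outcome of Steps 2 and 3 is constant. The number of installed regenerators is a sum of polynomially many terms, each a product of functions of distinct variables $\theta_v$. Its conditional expectations can therefore be computed exactly, and we can fix the $\theta_v$ one by one without increasing the expectation. ∎

**Theorem 3:** For all $d,p\ge2$, the problem $(d,p)$-TR has a deterministic approximation algorithm with ratio $\rho+\ln(\rho+2)+2$, which runs in polynomial time even if $d$ and $p$ are part of the input. Moreover, for all fixed $d\ge2$ and $p\ge3$, a ratio strictly smaller than $\min\{p,H_{dp}-1/2\}$ is achievable in polynomial time.

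*Proof:* For $t\ge3/2$, let $\alpha_t=\rho(d,1+pt)$. The corresponding value of $q$ is $1/(1+pt)\le1/4\le(1-1/d)^d$. Hence $\alpha_t\in[1,d]$ and $R(\alpha_t)=\alpha_t(1+1/t)$.

Take $t=\rho+3/2$. Then $1+pt\le p(\rho+2)$, so (2) gives $\alpha_t\le\rho+\ln(\rho+2)$. Choose a rational $\alpha\in[\alpha_t,d]$ with $\alpha\le\alpha_t+1/10$. Increasing $\alpha$ decreases $q$, and $\alpha/t\le3/2$ because $\ln(\rho+2)\le(\rho+2)/2$. Therefore
$$R(\alpha)\le\alpha+\alpha/t\le\rho+\ln(\rho+2)+2.$$

Now let $p\ge3$. First, $R(1)\le1+p/(e-1)<p$. Next, take $t=d$ and put $z=\ln(1+dp)$. The inequality $1-e^{-x}\le x/(1+x/2)$ gives
$$R(\alpha_d)=(d+1)(1-e^{-z/d})\le\frac{(d+1)z}{d+z/2},$$
which is at most $z$ when $dp\ge7$. In the only remaining case, $(d,p)=(2,3)$, we have $R(\alpha_d)=3(1-7^{-1/2})<\ln7=z$.

Finally, $\ln(1+n)<H_n-1/2$ holds for $n=6$, and hence for all $n\ge6$. So $R(\alpha_d)<H_{dp}-1/2$, and by continuity the same holds for a nearby rational $\alpha$. Use the better of this $\alpha$ and $\alpha=1$. ∎

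Let $\rho^*(d,p)$ be the infimum of the ratios achievable in polynomial time for $(d,p)$-TR. Let $\rho_3^*(d,p)$ be the same infimum for subcubic networks.

**Corollary 1:** Assume that P ≠ NP. Then, for $d,p\ge2$:

(a) $|\rho^*(d,p)-\rho|=O(\sqrt\rho)$;

(b) $\rho_3^*(d,p)=\Theta(\min\{d,\ln p\})$;

(c) $\rho_3^*(d,p)=(1+o(1))\ln p$ as $p\to\infty$ and $d/\ln p\to\infty$;

(d) $\rho_3^*(d,p)=\ln p\pm O(\ln\ln p)$ if $p\ge3$ and $d\ge c\ln^3p$, with $c$ as in Theorem 1.

*Proof:* All the upper bounds follow from Theorem 3 and (1). The lower bounds in (a) and (d) follow from Theorem 1, together with $\rho\le d$ and (2), respectively. The lower bound in (c) is Theorem 2.

For (b), let $p'=\min\{p,\lfloor e^{d/c_{1/2}}\rfloor\}$. If $p'\ge c_{1/2}$, apply Theorem 2 with $\varepsilon=1/2$ to $(d,p')$, and add $p-p'$ empty patterns. This gives the lower bound $\frac12\ln p'=\Omega(\min\{d,\ln p\})$. Otherwise $\min\{d,\ln p\}$ is bounded by an absolute constant, and the trivial lower bound 1 suffices. ∎

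## VI. More general settings

The algorithm of [1] enumerates choices of one lightpath from each pattern, so it is polynomial only for bounded $p$. Theorem 3 has no such restriction. It therefore also applies to the location problem of [2] with given routes and no capacity limit. In that problem we are given one set $L$ of lightpaths, and we minimize the number of vertices hosting regenerators.

**Corollary 2:** For $|L|\ge3$, the location problem has a deterministic polynomial-time approximation algorithm with ratio $\ln|L|+\ln\ln|L|+O(1)$, for every $d\ge2$.

*Proof:* As observed in [1], this is the case of $(d,p)$-TR in which $p=|L|$ and each pattern consists of one lightpath. Apply Theorem 3 and (1). ∎

The guarantee in [2] is $O(\log|L|+\log d)$. Corollary 2 shows that a matching lower bound of this form can hold only in the range $\log d=O(\log|L|)$.

## VII. Conclusions and further research

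Assuming P ≠ NP, the best approximation ratio for $(d,p)$-TR is $(1+o(1))\,d(1-p^{-1/d})$ as $\min\{d,p\}\to\infty$. Restricting the network to maximum degree 3 changes it by at most a constant factor, and does not change its leading term when $d/\ln p\to\infty$. This answers, asymptotically, the two questions of [1] on explicit lower bounds and matching algorithms.

Three questions remain. First, we do not know the leading constant for subcubic networks when $d=O(\ln p)$. Second, the exact thresholds for small parameters are open. In particular, it would be interesting to know whether $p=2$ admits a ratio bounded below 2 uniformly in $d$. Finally, our reductions use vertices of degree 3, so they say nothing about the case, also raised in [1], in which the network is a path.

## References

[1] G. B. Mertzios, I. Sau, M. Shalom, and S. Zaks, "Placing regenerators in optical networks to satisfy multiple sets of requests," *IEEE/ACM Transactions on Networking*, vol. 20, 2012.

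[2] M. Flammini, A. Marchetti-Spaccamela, G. Monaco, L. Moscardelli, and S. Zaks, "On the complexity of the regenerator placement problem in optical networks," *IEEE/ACM Transactions on Networking*, vol. 19, no. 2, pp. 498–511, 2011.

[3] R. Saket and M. Sviridenko, "New and improved bounds for the minimum set cover problem," in *Proc. APPROX*, 2012.

[4] M. Krivelevich, "Approximate set covering in uniform hypergraphs," *Journal of Algorithms*, vol. 25, 1997.

[5] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," in *Proc. STOC*, 2001.

[6] I. Dinur, V. Guruswami, S. Khot, and O. Regev, "A new multilayered PCP and the hardness of hypergraph vertex cover," *SIAM Journal on Computing*, vol. 34, 2005.

[7] Karthik C. S. and D. Minzer (communicators), "Improved multilayered PCPs and hypergraph vertex cover," arXiv:2609.06775, 2026.

[8] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, vol. 12, 1963.

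[9] N. Alon, S. Hoory, and N. Linial, "The Moore bound for irregular graphs," *Graphs and Combinatorics*, vol. 18, no. 1, pp. 53–57, 2002.

[10] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families IV: Bipartite Ramanujan graphs of all sizes," in *Proc. FOCS*, 2015.

[11] M. B. Cohen, "Ramanujan graphs in polynomial time," in *Proc. FOCS*, 2016; arXiv:1604.03544.

[12] S. Khot, D. Minzer, and M. Safra, "Pseudorandom sets in Grassmann graph have near-perfect expansion," *Annals of Mathematics*, vol. 198, 2023. This completes the proof developed in I. Dinur, S. Khot, G. Kindler, D. Minzer, and M. Safra, "Towards a proof of the 2-to-1 games conjecture?," in *Proc. STOC*, 2018, and related papers.

[13] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] P. Austrin and E. Mossel, "Approximation resistant predicates from pairwise independence," *Computational Complexity*, vol. 18, 2009.

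[15] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Annals of Mathematics*, vol. 171, 2010.

[16] S. Khot, "Hardness results for coloring 3-colorable 3-uniform hypergraphs," in *Proc. FOCS*, 2002.

[17] A. Srinivasan, "New approaches to covering and packing problems," in *Proc. SODA*, 2001.
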